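# When Are Parity Queries Optimal for Binary Classification?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider estimating $k$ fair bits, with at most a fraction $\delta$ of errors, from the answers to i.i.d. queries that read $\bar d$ variables on average. We let a query be any Boolean function of any subset, drawn from any distribution, and ask whether parity (XOR) is the best function to ask for. For $\delta$ below an absolute constant, the answer changes at $\bar d=\log(1/2\delta)+O(1)$. For every integer $\bar d\le\log(1/2\delta)$, the minimum number of answers over all designs and decoders is
$$n=(1+o(1))\,\frac{k\log(1/2\delta)}{\bar d\,(1-2\delta)^{\bar d-1}}\qquad(k\to\infty).$$
Parity queries with belief propagation attain it, and every optimal design consists almost entirely of parities. We also find the exact value for non-integer $\bar d\le\log(1/2\delta)-2$, where splitting the variables into two groups strictly beats uniform selection. For $\bar d\ge\log(1/2\delta)+5$, nonlinear queries beat every parity design.

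## I. Introduction

We study the task of learning $k$ binary labels from yes/no queries when the designer cannot control which queries are answered. Chung, Lee, Kim and Hero [1] model this by drawing the answered queries independently from one distribution. They call the average number of variables in a query its *difficulty* $\bar d$. For parities of uniformly chosen subsets, they show that recovering a fraction $1-\delta$ of the labels takes $\Theta(\max\{k,k\log(1/\delta)/\bar d\})$ answers.

The response model forces neither the parity function nor the uniform choice of subsets. A designer could use majorities, arrange the variables in overlapping clusters, or ask about some variables more often than others. We address two questions: (1) at a given difficulty and accuracy, can any such design do better than parity queries? and (2) what is the exact sample complexity when all designs are allowed?

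### A. Main Contributions

First, we prove a lower bound on the number of answers that holds for every $k$, every distribution on Boolean queries and every decoder (Theorem 1). Parity queries match it exactly (Theorem 2). In coding terms, in our range of parameters no i.i.d. rateless code, linear or not, has a bit error rate below the density-evolution error floor of the check-regular ensemble with the same integer average degree.

Second, for non-integer $\bar d$ we show that an optimal design applies two consecutive degrees to two disjoint groups of variables. Mixing degrees over a single group is strictly worse (Proposition 1).

Third, we show that parity queries stop being optimal within an additive constant of the end of this range (Theorem 3).

The classical count of isolated variables gives $n\ge k\log(1/2\delta)/\bar d$. It misses the truth by a factor $1+O(\bar d\delta)$. This factor is small, but it decides which design is best: the nonlinear gain in Theorem 3 is of the same order. The obstacle to an exact bound is that a general design has short cycles, so the messages of density evolution are correlated. These correlations can help the decoder. We prove that, summed over the variables, they cost more than they bring.

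### B. Related Works

*1) Parity Queries:* Sharp thresholds for exact recovery from noisy parities of uniform subsets appear in [2], [3]. The lower bounds in [1] count isolated variables, following [5], or use Fano's inequality.

*2) Rateless Codes:* An i.i.d. parity design is a fountain code [4], [5]. Sanghavi [6] optimized the fraction recovered by belief propagation (BP) over degree distributions, using linear programming duality. The rank of sparse random matrices is determined in [7]. Partial recovery has recently been studied for DNA storage, under BP in [8] and under optimal decoding in [9]. These works concern linear ensembles that are symmetric in the variables, where a tree recursion is available. Spatially coupled LT codes are due to Aref and Urbanke [10]. Our achievability proof applies the saturation theorem of Yedla, Jian, Nguyen and Pfister [11] to such codes. The main new result here is the converse.

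*3) Nonlinear Queries:* Mazumdar and Pal [12] show that AND queries can beat XOR queries for approximate recovery. Roozbehani and Polyanskiy [13] show that sparse majority codes attain trade-offs that systematic linear codes cannot. So the optimality of parity cannot be taken for granted.

*4) Correlation Inequalities:* We use Harris's inequality [14] and a covariance comparison of Newman [15]. Inequality (11) below is a weak form of an inequality of Gladkov [16]. Deleting one variable and restoring it is the usual cavity idea.

### C. Paper Organization

Section II gives the model and Section III the results. Section IV contains the proofs, with technical lemmas proved in the Appendices. Section V lists what remains open.

### D. Notations

Logarithms are natural, $1/2\delta$ means $1/(2\delta)$, and $h_2$ is the binary entropy in bits. We identify a subset of $\{1,\dots,k\}$ with its indicator vector in $\mathbb F_2^k$, and $e_i$ is the $i$-th unit vector. We write $\mathbb E[X;A]$ for $\mathbb E[X\mathbf 1_A]$. The letter $C$ denotes absolute constants.

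## II. Model: Boolean Queries for Binary Classification

Let $\mathbf x$ be uniform on $\{0,1\}^k$. A *query* $Q$ is a set $S_Q$ of variables, possibly empty, together with a Boolean function $f_Q$ of them. Its *degree* is $|Q|=|S_Q|$. It is a *parity* if $f_Q$ is the XOR of all these variables or its complement; we identify the two. A *design* is a probability distribution on queries, and its *difficulty* is $\mathbb E|Q|$. The decoder sees i.i.d. queries and their answers.

As in [1], decoding succeeds if the estimate agrees with $\mathbf x$ in at least $(1-\delta)k$ positions. Let $r^*(\delta,\bar d)$ be the infimum of those $r$ for which some designs of difficulty at most $\bar d$ succeed from $\lceil rk\rceil$ answers with probability tending to one as $k\to\infty$. Let $r^*_\oplus(\delta,\bar d)$ be the same infimum over parity designs.

It is convenient to let the number of answers be Poisson. The *bit error rate* (BER) is the expected fraction of wrongly estimated variables.

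**Lemma 1.** *(i) If $r>r^*(\delta,\bar d)$, some designs of difficulty at most $\bar d$ have BER at most $\delta+o(1)$ from Poisson$(rk)$ answers as $k\to\infty$.*

*(ii) If one design on $k_0$ variables, of difficulty at most $\bar d$, has BER less than $\delta$ from Poisson$(rk_0)$ answers, then $r^*(\delta,\bar d)\le r$.*

*The same holds for parity designs and $r^*_\oplus$.*

*Proof.* Part (i) follows from concentration of the Poisson distribution. For (ii), form $\lfloor k/k_0\rfloor$ blocks of $k_0$ variables and send each query to a random block. For any $r'>r$, with high probability $\lceil r'k\rceil$ answers contain independent Poisson$(rk_0)$ samples for all blocks. Decode the blocks separately and apply the law of large numbers. ∎

## III. Main Results

Throughout, $0<\delta\le\delta_0$ for a sufficiently small absolute constant $\delta_0$. We put
$$\varepsilon=2\delta,\qquad d_\delta=\log(1/\varepsilon),\qquad r_m(p)=\frac{\log(1/p)}{m(1-p)^{m-1}}.$$
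The factor 2 appears because an undetermined bit is guessed correctly half of the time.

### A. Difficulty Below $d_\delta$

Write $\bar d=d+t$ with $d=\lfloor\bar d\rfloor$. Let $R(\varepsilon,\bar d)$ be the infimum of those $r$ for which there are $\beta\in[0,1]$ and $p,p'\in(0,2\varepsilon]$ with
$$\beta\,r_d(p)=(1-t)r,\qquad(1-\beta)\,r_{d+1}(p')=tr,\qquad\beta p+(1-\beta)p'=\varepsilon.\tag{1}$$
Here $\beta$ is the fraction of the variables that will receive queries of degree $d$. For integer $\bar d$, (1) forces $\beta=1$, so $R(\varepsilon,\bar d)=r_{\bar d}(\varepsilon)$.

We first state the necessary condition.

**Theorem 1.** *Let $1\le\bar d\le d_\delta$ and $k\ge1$. Consider any design of difficulty at most $\bar d$, and let $\theta$ be the probability that its query is not a parity of degree $d$ or $d+1$. If some decoder has BER at most $\delta$ from Poisson$(n)$ answers, then*
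$$n\ge\Big(1+\frac{\theta\delta}{\bar d}\Big)R(2\delta,\bar d)\,k.$$

The proof is in Section IV-A. The bound has no error term, so $\delta$ and $\bar d$ may depend on $k$. The next theorem shows that it is tight.

**Theorem 2.** *Let $\bar d$ be an integer in $[1,d_\delta]$ or a real number in $[1,d_\delta-2]$. Then*
$$r^*(\delta,\bar d)=r^*_\oplus(\delta,\bar d)=R(2\delta,\bar d),$$
*and this value is approached with BP (peeling) decoding. Any sequence of designs approaching it has $\theta\to0$.*

The optimal design for non-integer $\bar d$ lies outside the class considered in [1].

**Proposition 1.** *In Theorem 2, let $\bar d$ be non-integer. Take parities of uniformly chosen subsets, with a fixed, finitely supported degree distribution of mean at most $\bar d$. Every decoder then needs at least $(r_0-o(1))k$ answers, where*
$$r_0=\Big(\frac{1-t}{r_d(\varepsilon)}+\frac t{r_{d+1}(\varepsilon)}\Big)^{-1}>R(\varepsilon,\bar d).$$

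Both are proved in Section IV-B.

### B. Difficulty Above $d_\delta$

**Theorem 3.** *If $\bar d\ge d_\delta+5$, then*
$$1-h_2(\delta)\le r^*(\delta,\bar d)\le1-\tfrac14\delta\log(1/\delta)<1-2\delta\le r^*_\oplus(\delta,\bar d).$$

The proof is in Section IV-C. Thus five units of difficulty beyond $d_\delta$ already give a constant fraction of the saving $h_2(\delta)k$ that unrestricted queries allow.

## IV. Proof of Main Results

### A. Proof of Theorem 1: Necessary Conditions for All Designs

We give each query a price and prove that errors plus total price can never be small.

Fix a small $\sigma>0$, and put $L=\log(1/\sigma)$ and $M=\lceil3L\rceil$. Fix an integer $1\le d\le L+1$. In this subsection and Appendices A–E, $o(1)$ refers to $\sigma\to0$. Both $a\lesssim b$ and $a=\tilde O(b)$ mean $|a|\le CL^Cb$. All estimates are uniform in $d$, $k$ and the design.

Let $G=\sigma(1+L)$, $J(u)=u-1-\log u\ge0$, and
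$$g(p)=\frac{G-p}{\log(1/p)}=\sigma-\frac{\sigma J(p/\sigma)}{\log(1/p)}\le\sigma.\tag{2}$$
For $1\le m\le M$, let $\gamma_m$ be the maximum of $g(p)(1-p)^{m-1}$ over $[\sigma/2,2\sigma]$, attained at $a_m$. Let $\psi$ be the affine function with $\psi(m)=m\gamma_m$ for $m\in\{d,d+1\}$. The price of a query is
$$\omega(Q)=\psi(|Q|)-\sigma^2\,\mathbf 1\{Q\text{ is not a parity of degree }d\text{ or }d+1\}.$$
A nonempty query is *regular* if it is a parity of degree at most $M$, and *exceptional* otherwise. We identify a regular query with its vector $v$.

**Lemma 2.** *Each $a_m$ is unique, is continuous in $\sigma$, and equals $(1+o(1))\sigma$. Also $a_d\ne a_{d+1}$. For all $m\ge0$,*
$$\psi(m)=\sigma m-\sigma^2(2dm-d^2-d)+\tilde O\big((m+1)\sigma^{5/2}\big).\tag{3}$$
*For regular $v$ and any numbers $p_i\in[\sigma/2,2\sigma]$,*
$$\sum_{i\in v}g(p_i)\prod_{j\in v\setminus i}(1-p_j)\le\omega(v).\tag{4}$$

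*Proof.* Appendix A. ∎

By (3), $\psi$ is increasing and all prices are nonnegative.

Let $\Pi$ contain each query $Q$ an independent Poisson$(\lambda_Q)$ number of times, for arbitrary rates $\lambda_Q\ge0$. Let $\pi_i(\Pi)$ be twice the least error probability for $x_i$ given these queries and their answers, and let $\pi_i=\mathbb E\pi_i(\Pi)$.

**Proposition 2.** *If $\sigma$ is below an absolute constant, then for every $k$ and all rates,*
$$\sum_i\pi_i+\sum_Q\lambda_Q\,\omega(Q)\ge kG.\tag{5}$$

*Proof.* The claim holds for $k=0$. Suppose that it fails, and take a counterexample with the least $k$. Lemmas 3–7 refer to this counterexample.

**Step 1: A smallest counterexample is nearly homogeneous.** Let $\Lambda_i$ be the total rate of queries containing $i$. Let $I_i$ be the event that $\Pi$ has no such query, and let $q_i=\Pr(I_i)=e^{-\Lambda_i}\le\pi_i$.

**Lemma 3.** *For all $i$ and all $j\ne l$,*
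$$\Lambda_i\le L+2,\qquad q_i=(1+o(1))\sigma,\qquad\pi_i-q_i\lesssim\sigma^2,\qquad\Pr(I_j\cap I_l)\lesssim\sigma^2.$$

*Proof.* Reveal $x_i$ to the decoder. Each of its two values gives a Poisson design on $k-1$ variables, which satisfies (5). On average the other errors do not increase. Each query containing $i$ loses one variable, so its price drops by at least
$$\kappa=\psi(1)-\psi(0)-\sigma^2=\sigma+\tilde O(\sigma^2).$$
Since the original design violates (5), we get $\pi_i+\kappa\Lambda_i<G$. Hence $\Lambda_i\le L+2$ and
$$(\pi_i-q_i)+\sigma J(q_i/\sigma)=\pi_i+\sigma\Lambda_i-G\le|\sigma-\kappa|\Lambda_i\lesssim\sigma^2.$$
Both terms on the left are nonnegative, which gives the second and third claims.

Let $w$ be the rate of queries containing both $j$ and $l$. Then $\Pr(I_j\cap I_l)=q_jq_le^w$, which settles the case $w\le1$. Otherwise, consider the event that exactly one query meets $\{j,l\}$ and that it contains both. It has probability $w\Pr(I_j\cap I_l)$ and is disjoint from $I_j$ and $I_l$. On this event a single answer concerns $(x_j,x_l)$. The pair is then guessed wrongly with probability at least $1/2$, so $\pi_j(\Pi)+\pi_l(\Pi)\ge1$. Therefore
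$$w\Pr(I_j\cap I_l)\le(\pi_j-q_j)+(\pi_l-q_l)\lesssim\sigma^2.\qquad∎$$

**Step 2: Reduction to linear algebra.** Let each regular query contribute its vector. Let each exceptional query $Q$ contribute all $e_i$ with $i\in S_Q$. Let $W$ be the span of the contributions of $\Pi$, and put
$$U_i=\{e_i\notin W\},\qquad p_i=\Pr(U_i).$$
The parities in $W$ determine all the answers, so $\pi_i(\Pi)=1$ on $U_i$. Since $I_i\subset U_i$, we have $q_i\le p_i\le\pi_i$. Lemma 3 now gives
$$p_i=(1+o(1))\sigma,\qquad p_i-q_i\lesssim\sigma^2,\qquad\Pr(U_j\cap U_l)\lesssim\sigma^2\quad(j\ne l).\tag{6}$$

Passing to $W$ overstates the value of exceptional queries, and the next lemma accounts for this. Let $\eta_i$ be the rate of exceptional queries containing $i$.

**Lemma 4.** $\displaystyle\sum_i\pi_i+\sum_{Q\text{ exceptional}}\lambda_Q\omega(Q)\ge\sum_ip_i+(\sigma+\sigma^2)\sum_i\eta_i.$

*Proof.* Appendix B. ∎

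**Step 3: The cost of correlations.** From now on, sums over $u$ and $v$ run over regular queries. Put $w_{jl}=\sum_{v\ni j,l}\lambda_v$ for $j\ne l$. Let $\Pi^i$ consist of the queries of $\Pi$ that avoid $i$, and let $W^i$ be the span of their contributions.

For $v\ni i$ write $v^i=v+e_i$. For each nonzero coset $a$ of $W^i$, let $\nu_i(a)$ be the total rate of regular $v\ni i$ with $v^i\in a$. Set $\nu_i(0)=0$ and define
$$Y_i=\|\nu_i\|_1,\qquad N_i=\|\nu_i\|_2^2,\qquad\phi_i=\Pr(U_i\mid\Pi^i),$$
$$y_i=\mathbb EY_i,\qquad\Gamma_i=p_i/q_i-e^{y_i}.$$
Density evolution would give $\Gamma_i=0$. In general $\Gamma_i$ measures the extra erasures at $i$ caused by correlations.

**Lemma 5.** *We have $\Gamma_i\ge0$, and*
$$\mathbb EN_i\le C\Gamma_i,\qquad\Pr(U_i,\,Y_i>1)\le C\sigma\Gamma_i,\qquad\operatorname{Var}\phi_i\le C\sigma\Gamma_i,\qquad\sigma\sum_{j\ne i}w_{ij}^2\lesssim\Gamma_i.$$

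*Proof.* Appendix C. ∎

**Step 4: The benefit of correlations.** Let $c_{jl}=\Pr(U_j\cap U_l)-p_jp_l$. Harris's inequality says that two increasing, or two decreasing, functions of $\Pi$ have nonnegative covariance. In particular $c_{jl}\ge0$.

**Lemma 6.** *For $j\ne l$, $\ c_{jl}\lesssim\sigma(\Gamma_j+\Gamma_l)+\sigma^2(w_{jl}+\eta_j+\eta_l)$.*

**Lemma 7.** *For every set $T$ of at most $M$ variables,*
$$\Pr(T\in W)\le\prod_{j\in T}(1-p_j)+3\sum_{\{j,l\}\subset T}c_{jl}.$$

*Proofs.* Appendices D and E. ∎

**Step 5: Summation.** Since $e^{y_i}+\Gamma_i=p_i/q_i\le2$ and $W^i\subset W$,
$$\log\frac1{p_i}\le\Lambda_i-y_i-\frac{\Gamma_i}2\le\eta_i+\sum_{v\ni i}\lambda_v\Pr(v^i\in W)-\frac{\Gamma_i}2.$$
Multiply by $g(p_i)\in[\sigma/2,\sigma]$ and sum over $i$. By (2), Lemma 7 and (4),
$$kG-\sum_ip_i\le\sigma\sum_i\eta_i+\sum_v\lambda_v\omega(v)+3M\sigma\sum_{j<l}w_{jl}c_{jl}-\frac\sigma4\sum_i\Gamma_i.\tag{7}$$
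We have $\sum_lw_{jl}\le M\Lambda_j\lesssim1$. Lemma 6 and the last bound of Lemma 5 therefore give
$$3M\sigma\sum_{j<l}w_{jl}c_{jl}\lesssim\sigma^2\sum_i\Gamma_i+\sigma^3\sum_i\eta_i.$$
For small $\sigma$ the left side is thus at most $\frac\sigma4\sum_i\Gamma_i+\sigma^2\sum_i\eta_i$. Substituting into (7) and applying Lemma 4 yields (5). This contradiction proves Proposition 2. ∎

We now deduce Theorem 1. For $\sigma\in[\varepsilon/2,2\varepsilon]$ we have $d\le L+1$. Define $\beta$ and $r$ by the first two equations of (1), with $p=a_d$ and $p'=a_{d+1}$. By Lemma 2, $\beta a_d+(1-\beta)a_{d+1}$ is continuous in $\sigma$ and equals $(1+o(1))\sigma$. So we can choose $\sigma=(1+o(1))\varepsilon$ to make it equal to $\varepsilon$. Then (1) holds, and $r\ge R(\varepsilon,\bar d)$.

For $m\in\{d,d+1\}$ we have $\psi(m)=(G-a_m)/r_m(a_m)$. Hence
$$r\psi(\bar d)=\beta(G-a_d)+(1-\beta)(G-a_{d+1})=G-\varepsilon.\tag{8}$$
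For a design of difficulty at most $\bar d$ with Poisson$(n)$ answers, (5) and (8) give
$$\frac nk\big(\psi(\bar d)-\theta\sigma^2\big)\ge R(\varepsilon,\bar d)\,\psi(\bar d)+2(\delta-\mathrm{BER}).\tag{9}$$
Since $\psi(\bar d)\le\sigma\bar d$ and $\sigma\ge\delta$, Theorem 1 follows. ∎

### B. Proofs of Theorem 2 and Proposition 1: Optimal Parity Designs

**Lemma 8.** *Let $m\ge1$ be an integer, $0<p\le e^{-m}$ and $r>r_m(p)$. For all large $k$ there is a parity design with degrees at most $m$, using each variable with probability at most $m/k$, such that BP on Poisson$(rk)$ answers leaves each variable undetermined with probability at most $p$.*

*Proof.* Appendix F. ∎

*Proof of Theorem 2.* The lower bound and the claim $\theta\to0$ follow from (9), after passing to Poisson samples as in Lemma 1(i).

For the upper bound, take any solution of (1). If $\bar d$ is an integer, then $\beta=1$ and $p=\varepsilon\le e^{-d}$. Otherwise $p,p'\le2\varepsilon\le e^{-(d+1)}$. Split the variables into a group of size $\lfloor\beta k\rfloor$ and the rest. Send each query to the first group with probability $1-t$, and to the second otherwise.

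Given $r'>r$, use Lemma 8 in the two groups with degrees $d$ and $d+1$, and with targets slightly below $p$ and $p'$. The difficulty is at most $\bar d$. After guessing the undetermined variables, the BER from Poisson$(r'k)$ answers is below $\delta$ for large $k$. Lemma 1(ii) completes the proof. ∎

*Proof of Proposition 1.* Choose $\sigma$ as in (8). The number $\varepsilon$ cannot equal both $a_d$ and $a_{d+1}$, so $(G-\varepsilon)/r_0<\psi(\bar d)$. By (8), $r_0>R(\varepsilon,\bar d)$.

Let $\Omega$ be the generating function of the degree distribution, and suppose that $\rho k$ answers suffice. The depth-$\ell$ neighborhood of a variable converges to a Poisson tree. Reveal all variables on and beyond its boundary. The root stays undetermined with limiting probability equal to the $\ell$-th iterate of $p\mapsto e^{-\rho\Omega'(1-p)}$ started at 0 (see [17]). These iterates increase to a fixed point $p_*>0$, so success requires $p_*\le\varepsilon$.

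The sequence $m(1-p_*)^{m-1}$ is concave up to its maximum, which lies beyond $d+1$, and decreases afterwards. So it lies below the increasing line through its values at $d$ and $d+1$. Also, $r_d$ and $r_{d+1}$ decrease on $(0,\varepsilon]$. Therefore
$$\frac1\rho=\frac{\Omega'(1-p_*)}{\log(1/p_*)}\le\frac{1-t}{r_d(p_*)}+\frac t{r_{d+1}(p_*)}\le\frac1{r_0}.\qquad∎$$

### C. Proof of Theorem 3: Nonlinear Queries Above the Threshold

The two outer bounds are classical. The first is the rate-distortion bound [18]. The last holds because $n$ parities determine at most $n$ variables and leave each of the others uniform (see [13]).

For the upper bound on $r^*$, we quantize a small part of $\mathbf x$ with Hamming codes before taking parities. Put $s=\lfloor d_\delta/2\rfloor$ and $N=2^s-1\le\delta^{-0.35}$. Choose $B=\lfloor0.9\delta k\rfloor$ disjoint blocks of $N$ variables. Replace each block by the $N-s$ information bits of the nearest Hamming codeword, and keep all other variables. The code is perfect, so this gives $k'=k-Bs$ independent fair bits.

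Let $m=\lceil d_\delta\rceil+3$ and $p=e^{-m}<0.1\delta$. For small $\delta$,
$$r_m(p)=(1-p)^{1-m}<1+0.11\,\delta d_\delta.$$
Apply Lemma 8 to the $k'$ new bits, with $r=1+0.11\,\delta d_\delta$. Each parity of new bits is a Boolean query about $\mathbf x$, and the mean degree of these queries is at most
$$\frac m{k'}(k'+BN^2)=m\big(1+O(\delta^{0.3})\big)\le d_\delta+5.$$

Quantization causes at most one error per block. An undetermined information bit causes at most $N$ more. So the expected number of errors is at most $B+pk/2+pBN^2<\delta k$. For large $k$, the mean number of answers is at most
$$(1-0.44\,\delta d_\delta)(1+0.11\,\delta d_\delta)\,k\le\big(1-\tfrac14\delta\log(1/\delta)\big)k.$$
Lemma 1(ii) completes the proof. ∎

## V. Conclusions

We found the exact sample complexity of i.i.d. Boolean queries at high accuracy, for difficulties up to about $\log(1/2\delta)$. Parity queries are optimal and necessary in this range, and they are suboptimal a constant beyond it.

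Several questions remain. We have not computed $\delta_0$, and we do not know whether Theorem 2 needs any restriction on $\delta$. The exact transition point inside the window $(d_\delta-2,\,d_\delta+5)$ is undetermined, as is the value of $r^*$ above it. It would also be interesting to know whether parity remains exactly optimal when the answers are noisy.

## Appendix A: Proof of Lemma 2

Write $\ell=\log(1/p)$. Differentiation gives
$$g'=\frac{g-p}{p\ell},\qquad g''=\frac{2g'-g/p}{p\ell}.$$
On $[\sigma/2,2\sigma]$ we therefore have $g=(1+o(1))\sigma$, $g'=O(1/L)$ and $g''\le-1/(C\sigma L)$.

Put $s=-\log(1-p)$ and $H(s)=g(p)/(1-p)$. Then $H''=e^sg+g'+e^{-s}g''<0$. So $g(p)(1-p)^{m-1}=H(s)e^{-ms}$ is strictly log-concave in $s$. Its maximizer is unique, and hence continuous in $\sigma$.

Comparison with $p=\sigma$ gives $g(a_m)\ge\gamma_m\ge\sigma(1-M\sigma)$. By (2), $J(a_m/\sigma)\lesssim\sigma$, so $a_m=\sigma+\tilde O(\sigma^{3/2})$. The maximizer is thus interior and satisfies $H'/H=m$. This shows that $a_d\ne a_{d+1}$.

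We have $\gamma_1=\sigma$ and $1-a_m\le\gamma_{m+1}/\gamma_m\le1-a_{m+1}$. Hence, for $m\le M$,
$$m\gamma_m=\sigma m-\sigma^2m(m-1)+\tilde O(\sigma^{5/2}).$$
This gives (3). It also gives
$$\psi(m)-m\gamma_m=\sigma^2(m-d)(m-d-1)+\tilde O(\sigma^{5/2}),$$
which is at least $\sigma^2$ for $m\notin\{d,d+1\}$. So $\omega(v)\ge m\gamma_m$ for every regular $v$ of degree $m$.

Finally, let $\bar s$ be the mean of the numbers $s_i=-\log(1-p_i)$, $i\in v$. By Jensen's inequality, the left side of (4) satisfies
$$e^{-m\bar s}\sum_{i\in v}H(s_i)\le me^{-m\bar s}H(\bar s)\le m\gamma_m.\qquad∎$$

## Appendix B: Proof of Lemma 4

For each exceptional $Q$ containing $i$, consider the event that one copy of $Q$ is the only query containing $i$. These events are disjoint from each other and from $U_i$. Hence
$$\sum_i(\pi_i-p_i)\ge\sum_{Q\text{ exceptional}}\lambda_Qb_Q,\qquad b_Q=\sum_{i\in S_Q}\mathbb E[\pi_i(\Pi+Q);I_i].$$
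Put $m=|Q|$. By (3), $\omega(Q)\ge\sigma m-\sigma^2(2dm-d^2+m)$. So it suffices to prove
$$b_Q\ge\sigma^2(2dm-d^2+2m).\tag{10}$$

Let $\alpha_i=\Pr(f_Q(\mathbf x)=f_Q(\mathbf x+e_i))$. If $z_i=1$ and $\mathbf x,\mathbf x+z$ give the same answers, the decoder errs at $i$ on one of these two inputs. Taking $z=e_i$ shows that $\pi_i(\Pi+Q)\ge\alpha_i$ on $I_i$. Taking $z=e_i+e_j$, with $j\in S_Q\setminus i$, shows that $\pi_i(\Pi+Q)\ge1-\alpha_i-\alpha_j$ on $I_i\cap I_j$.

**Case 1: $\sum_{i\in S_Q}\alpha_i\ge M\sigma m$.** Then $b_Q\ge(1-o(1))\sigma^2mM$. This implies (10), because $M\ge3L$ and $d\le L+1$.

**Case 2: $\sum_{i\in S_Q}\alpha_i<M\sigma m$.** If $Q$ is a parity, then $m>M$. Otherwise some $\alpha_i\ge2^{1-m}$, so $m2^m>1/(M\sigma)$. Since $1.4\log2<1$, in both situations $m\ge1.4L$.

All but $o(m)$ indices in $S_Q$ have $\alpha_i\le\sqrt\sigma$. For each such $i$, choose a set $T$ of $(1-o(1))\min\{m,M\}$ other such indices. By the Harris and Bonferroni inequalities and Lemma 3,
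$$\Pr\Big(I_i\cap\bigcup_{j\in T}I_j\Big)\ge q_i\Big(\sum_{j\in T}q_j-\sum_{\{j,l\}\subset T}\Pr(I_j\cap I_l)\Big)=(1-o(1))\sigma^2\min\{m,M\}.$$
Thus $b_Q\ge(1-o(1))\sigma^2m\min\{m,M\}$. If $m\ge M$, we conclude as in Case 1. If $m<M$, then (10) follows from $m^2-(2dm-d^2)=(m-d)^2\ge m^2/16$. ∎

## Appendix C: Proof of Lemma 5

For any vectors $a,b$,
$$\operatorname{Cov}(\mathbf 1_{a\in W},\mathbf 1_{b\in W})\ge\Pr(a\in W)\Pr(a+b\in W,\ a\notin W).\tag{11}$$
This is Harris's inequality for the increasing events $\{a\in W\}$ and $\{b\in W\}\cup\{a+b\in W\}$, whose intersection is $\{a,b\in W\}$. It holds for $W^i$ as well.

Fix $i$ and omit it from the subscripts. For regular $v\ni i$, (6) gives
$$\Pr(v^i\notin W^i)=\Pr(v^i\notin W\mid I_i)\le\sum_{j\in v^i}\frac{\Pr(U_i\cap U_j)}{q}\lesssim\sigma.$$
Expand
$$\operatorname{Var}Y=\sum_{u,v\ni i}\lambda_u\lambda_v\operatorname{Cov}(\mathbf 1_{u^i\in W^i},\mathbf 1_{v^i\in W^i}).$$
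By (11), each covariance is at least half the probability that $u^i$ and $v^i$ lie in the same nonzero coset. If $u^i$ and $v^i$ share a variable $j$, both lie outside $W^i$ on $I_j$. The covariance is then at least $q_j-\tilde O(\sigma^2)\ge\sigma/2$. A pair shares at most $M$ variables, so
$$\mathbb EN\le2\operatorname{Var}Y,\qquad\sigma\sum_{j\ne i}w_{ij}^2\le2M\operatorname{Var}Y.\tag{12}$$

The event $U_i$ occurs exactly when no exceptional query contains $i$ and no odd-sized collection of regular queries at $i$ has $\sum v^i\in W^i$. Hence $F=\phi/q$ satisfies
$$F=\sum_{s\ge0}\frac1{s!}\,\nu^{\otimes s}\{(a_1,\dots,a_s):\text{no odd-sized subfamily sums to }0\}.$$
The condition is automatic for $s\le2$, so $1+Y+Y^2/2\le F\le e^Y$. In particular $y\le p/q-1\lesssim\sigma$.

The Cauchy–Schwarz and Young inequalities bound the convolution powers by $\nu^{*s}(0)\le NY^{s-2}$. A union bound then gives, for $Y\le1$,
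$$0\le e^Y-F\le e^Y\sum_{s=3,5,\dots}\frac{NY^{s-2}}{s!}\le YN.\tag{13}$$

Let $D=F-e^y(1+Y-y)$, so that $\mathbb ED=\Gamma$. We bound $D$ in three ranges.

- If $Y\le\sqrt\sigma$, then (13) and Taylor's theorem give $D\ge(Y-y)^2/2-\sqrt\sigma N$.
- If $Y>\sqrt\sigma$, use $e^y(1-y)\le1$ and $e^y\le1+2y$. Then $D\ge Y^2/2-2yY\ge(Y-y)^2/3$.
- If $Y>1$, then $1+Y\le\frac45F$, so in addition $D\ge F-(1+2y)\frac45F\ge F/6$.

Thus $D+\sqrt\sigma N$ is always at least $(Y-y)^2/3$, and at least $F\mathbf 1_{Y>1}/6$. Taking expectations and using (12), we get
$$\operatorname{Var}Y\le4\Gamma,\qquad\mathbb E[F;Y>1]\le7\Gamma.$$
Together with (12), this proves every claim except the one on $\operatorname{Var}\phi$.

For that claim, use $\operatorname{Var}\phi\le q^2\,\mathbb E(F-e^y)^2$. On $\{Y\le1\}$, (13) gives $|F-e^y|\le e|Y-y|+N$, and $N\le1$. On $\{Y>1\}$ we have $q^2(F-e^y)^2\le\phi^2\le qF$. Therefore $\operatorname{Var}\phi\le C\sigma\Gamma$. ∎

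## Appendix D: Proof of Lemma 6

Put $\tau=w_{jl}+\eta_j+\eta_l$ and $\Gamma=\Gamma_j+\Gamma_l$. If $\tau\ge1$, the claim follows from (6). Assume $\tau<1$, and split $\Pi$ into four independent parts:

- $\Pi_0$, the queries avoiding both $j$ and $l$, with span $W_0$;
- $A$, the regular queries containing $j$ but not $l$;
- $B$, the regular queries containing $l$ but not $j$;
- $\Pi_1$, the remaining queries, whose total rate is at most $\tau$.

Given $\Pi_0$, call a query $v$ of the type in $A$ *blocked* if $v^j\notin W_0$. For a nonzero coset $a$ of $W_0$, let $\mu_j(a)$ be the rate of such queries with $v^j\in a$, and set $\mu_j(0)=0$. Define blocked queries for $B$, and the measure $\mu_l$, in the same way. Let $\mathcal G$ be the event that $\|\mu_j\|_1\le1$ and $\|\mu_l\|_1\le1$.

**Outside $\mathcal G$.** The event $E=\{e_l\notin W^j,\ \|\mu_l\|_1>1\}$ depends only on $\Pi^j$. On $\{Y_j\le1\}$ we have $\phi_j\le eq_j$, by Appendix C. Hence
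$$\Pr(U_j\cap U_l,\ \|\mu_l\|_1>1)\le\Pr(U_j,\,Y_j>1)+eq_j\Pr(E).$$
Now $q_j\Pr(E)=\Pr(I_j\cap E)$. On $I_j$ we have $W^j=W$ and $W^l=W_0$, so $I_j\cap E\subset U_l\cap\{Y_l>1\}$. Lemma 5 and symmetry give
$$\Pr(U_j\cap U_l\cap\mathcal G^c)\le C\sigma\Gamma.\tag{14}$$

**Resampling.** Let $X_j(A,B)$ indicate that $e_j$ is outside the span of $W_0$, $A$ and $B$. Define $X_l(A,B)$ likewise. Let $A',B'$ be independent copies of $A,B$. By monotonicity,
$$\mathbf 1_{U_j\cap U_l}\le X_j(A,B')X_l(A',B)+D_j+D_l,\tag{15}$$
where
$$D_j=X_j(A,\emptyset)\big(1-X_j(A,B')\big),\qquad D_l=X_l(\emptyset,B)\big(1-X_l(A',B)\big).$$

On $\{\Pi_1=\emptyset\}$ we have $\phi_j\ge e^{-\tau}\,\mathbb E[X_j(A,B)\mid\Pi_0,B]$, and similarly for $\phi_l$. Given $\Pi_0$, these two lower bounds are independent. So, by Lemma 5,
$$\mathbb E[X_j(A,B')X_l(A',B)]\le e^{3\tau}\,\mathbb E[\phi_j\phi_l]\le e^{3\tau}(p_jp_l+C\sigma\Gamma).\tag{16}$$

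**The terms $D_j$ and $D_l$.** Fix $\Pi_0\in\mathcal G$, and suppose that $D_j=1$. Then $A$ has no unblocked query. Unblocked queries have rate at least $\Lambda_j-2$, so this has probability at most $e^2q_j$. It is independent of the blocked part of $A$ and of $B'$.

Next, write $e_j$ as the sum of a subfamily $A_1\subset A$, a subfamily $B_1\subset B'$ and a vector of $W_0$. Coordinates $j$ and $l$ show that $|A_1|$ is odd and $|B_1|$ is even. Hence
$$\sum_{v\in A_1}v^j\equiv\sum_{u\in B_1}u^l\pmod{W_0}.$$
This coset is nonzero because $X_j(A,\emptyset)=1$. So two nonempty families of blocked queries, one from $A$ and one from $B'$, have the same coset sum. The expected number of such pairs of families is
$$\sum_{s,s'\ge1}\frac{\langle\mu_j^{*s},\mu_l^{*s'}\rangle}{s!\,s'!}\le(e-1)^2\|\mu_j\|_2\|\mu_l\|_2.$$
It follows that $\mathbb E[D_j;\mathcal G]\le C\sigma\,\mathbb E[\|\mu_j\|_2^2+\|\mu_l\|_2^2;\mathcal G]$.

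Given $\Pi_0\in\mathcal G$, with probability at least $e^{-2}$ the part $\Pi_1$ is empty and $B$ has no blocked query. Then $W_0\subset W^j\subset W_0+\langle e_l\rangle$. Vectors avoiding $l$ are then congruent modulo $W^j$ exactly when they are congruent modulo $W_0$, so $N_j\ge\|\mu_j\|_2^2$. By Lemma 5,
$$\mathbb E[\|\mu_j\|_2^2;\mathcal G]\le e^2\,\mathbb EN_j\le C\Gamma_j.$$
The same holds for $l$, and hence $\mathbb E[D_j+D_l;\mathcal G]\le C\sigma\Gamma$.

Combining this with (14)–(16) gives
$$c_{jl}\le(e^{3\tau}-1)p_jp_l+C\sigma\Gamma\le C(\sigma^2\tau+\sigma\Gamma).\qquad∎$$

## Appendix E: Proof of Lemma 7

Let $Z_j=\mathbf 1_{e_j\in W}$ and $Z_T=\prod_{j\in T}Z_j$. Take $j\in T$ and put $T'=T\setminus j$. The function $\sum_{l\in T'}Z_l-Z_{T'}$ is increasing. So, as in [15], Harris's inequality gives $\operatorname{Cov}(Z_j,Z_{T'})\le\sum_{l\in T'}c_{jl}$. By induction,
$$\mathbb EZ_T\le\prod_{j\in T}(1-p_j)+\sum_{\{j,l\}\subset T}c_{jl}.$$

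It remains to bound $\rho(T)=\Pr(T\in W,\ Z_T=0)$. Splitting on $Z_j$ gives
$$\rho(T)\le\rho(T')+\Pr(T\in W,\ e_j\notin W).$$
By (11) with $a=e_j$ and $b=T'$,
$$(1-p_j)\Pr(T\in W,\ e_j\notin W)\le\operatorname{Cov}(Z_j,\mathbf 1_{T'\in W})\le\sum_{l\in T'}c_{jl}+p_j\,\rho(T').$$
Hence $\rho(T)\le(1-p_j)^{-1}\big(\rho(T')+\sum_{l\in T'}c_{jl}\big)$. We have $\rho(\emptyset)=0$ and $\prod_{j\in T}(1-p_j)\ge1/2$. Induction gives $\rho(T)\le2\sum_{\{j,l\}\subset T}c_{jl}$. ∎

## Appendix F: Proof of Lemma 8

For $m=1$, ask for a uniformly random variable. For $m\ge2$ we use the following result.

**Saturation theorem** [11, Theorem 1]. *Let $\mathsf f:[0,1]\to[0,1]$ be nondecreasing and $C^1$. Let $\mathsf g:[0,1]\to[0,1]$ be strictly increasing and $C^2$, with $\mathsf g(1)=1$. For $1\le j\le N$ and $1\le i\le N+w-1$, put $A_{ji}=w^{-1}\mathbf 1\{j\le i<j+w\}$. Iterate*
$$\xi_i\leftarrow\sum_jA_{ji}\,\mathsf f\Big(\sum_{i'}A_{ji'}\,\mathsf g(\xi_{i'})\Big)\tag{17}$$
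*from $\xi\equiv1$. Let $\xi^*$ be the largest minimizer on $[0,1]$ of $V(\xi)=\int_0^\xi(s-\mathsf f(\mathsf g(s)))\,\mathsf g'(s)\,ds$. For every $\zeta>0$, all sufficiently large $w$ and all $N$, the limit of (17) satisfies $\max_i\xi_i\le\xi^*+\zeta$.*

Choose $\tilde p<p$ with $\tilde r=r_m(\tilde p)<r$, and put $\lambda=m\tilde r$. Give each integer position $K=\lceil k/N\rceil$ slots. Place the variables in slots at positions $1,\dots,N$, and fill all other slots with known zeros.

For $1\le i\le N+w-1$, window $i$ consists of positions $i-w+1,\dots,i$. It generates queries at rate $\tilde rK$, each the sum of $m$ independent uniform slots of the window. If $N/w$ and $k$ are large, the total rate is at most $rk$. Pad it to $rk$ with empty queries. Each variable is used at rate at most $\lambda$, and so with probability at most $m/k$ per query.

For fixed $N$ and $w$, bounded neighborhoods converge to multitype Poisson trees as $k\to\infty$. So any fixed number of BP rounds is described by (17), with
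$$\mathsf f(y)=e^{-\lambda(1-y)},\qquad\mathsf g(\xi)=1-(1-\xi)^{m-1}.$$
A variable at position $j$ stays undetermined with limiting probability $\mathsf f(\sum_iA_{ji}\mathsf g(\xi_i))$. Since $\mathsf f(\mathsf g(\tilde p))=\tilde p<p$, it suffices to show that $\xi^*=\tilde p$.

On $(0,1)$, $V'(\xi)$ has the sign of $\tilde r-r_m(\xi)$. With $z=1-\xi$,
$$r_m(\xi)=\frac1m\sum_{j\ge1}\frac{z^{j-m+1}}j$$
is strictly convex in $\log z$. So $V$ increases on at most one interval and decreases elsewhere. Direct integration gives
$$\lambda\big(V(1)-V(\tilde p)\big)=\tilde p\log\frac1{\tilde p}+(1-\tilde p)\Big(\frac{\log(1/\tilde p)}m-1\Big)>0,$$
because $\tilde p<e^{-m}$. Hence the interval of increase is nonempty and $\tilde p$ is its left endpoint. Since $V(1)>V(\tilde p)$, the point $\tilde p$ is the unique minimizer of $V$. ∎
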